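# The Worst-Node Tracking Error of a Decentralized Second-Order Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic Exact Second-Order Method (ESOM) was analyzed in a Euclidean norm but evaluated by the error of its worst node. On $n$ nodes the two can differ by a factor $\sqrt n$. We determine how much of this factor is real for least squares problems with bounded drift at every node. For identical nodes we find the exact exponent $\theta^*\in[0,1/2]$ of the growth in $n$. With fixed Hessians, one explicit function $\nu$ of the penalty, the proximal weight and the truncation level decides the outcome. The worst-node error is polylogarithmic if $\nu\ge1$ and polynomial if $\nu<1$, and $\theta^*\ge1/2-4\sqrt\nu$. We also give polylogarithmic bounds for heterogeneous nodes. If an anisotropic Hessian rotates, however slowly, the growth is polynomial for every choice of parameters. In all these cases the root mean square error is bounded independently of $n$.

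## I. Introduction

Suppose that each node $i$ of a connected network observes a function $f_{i,t}:\mathbb R^p\to\mathbb R$ at time $t$. Communicating only with its neighbors, it maintains an estimate $x_{i,t}$ of

$$\tilde x_t^*:=\arg\min_{x}\sum_{i=1}^nf_{i,t}(x).\tag{1}$$

Mokhtari, Shi, Ling and Ribeiro [1] proposed dynamic ESOM for this task, building on their static method [2]. It has a penalty $\alpha$, a proximal weight $\epsilon$, and a number $K$ of inner communication rounds. Their theorems bound a Euclidean norm of the stacked errors. Their least squares experiments report a different quantity, which up to a factor $\sqrt p$ is

$$e_t:=\max_i\|x_{i,t}-\tilde x_t^*\|.\tag{2}$$

If the data at every node drift by $\sigma$ per step, a Euclidean bound gives only $e_t=O(\sqrt n\,\sigma)$. We ask whether the method can really concentrate the error of a whole network at a few nodes, and how this depends on $\alpha$, $\epsilon$ and $K$.

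The tracking guarantees for dynamic ADMM [3], [4] and for diffusion and gradient tracking [5] are also Euclidean or mean square. Per-node bounds with logarithmic dependence on $n$ are known for dual averaging, which mixes with nonnegative weights [6]. The closest work on primal-dual methods is by Colla and Hendrickx [7]. They note that for the worst agent in EXTRA, existing theory gives only the conservative bound derived from the average error, and they compute better bounds numerically for static problems. We are not aware of an exact growth exponent or threshold for any of these primal-dual methods.

The effect studied here is related to string instability in vehicle platoons [8], but it occurs on undirected networks with a fixed spectral gap. Our proofs use three classical ideas: the elliptical $\ell^r$ spectra of trees [9], exponentially decaying pseudo-eigenvectors [10], and the reduction of the $\ell^r$ numerical range of a symmetric Markov operator to two points [11], [12].

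We first define the worst-node gain (Section II) and describe the error dynamics (Section III). We then find the exact exponent, locate the threshold for fixed Hessians, treat heterogeneous nodes, and show that rotation removes the threshold (Section IV). The remaining gaps are stated at the end (Section V), and the proofs are in the Appendix.

**Notation.** For $x=[x_1;\dots;x_n]$ we write $\|x\|$ for the Euclidean norm and $\|x\|_\infty:=\max_i\|x_i\|$. Matrix norms are induced norms, and $\|x\|_P^2:=x^TPx$. The imaginary unit is $\mathrm i$. Constants $C$ may depend on fixed parameters, including a lower bound on the spectral gap. They never depend on $n$, on time, or otherwise on the network.

## II. Problem formulation

Let $n\ge2$. The weight matrix $W$ is symmetric and nonnegative, with positive diagonal, $W\mathbf 1=\mathbf 1$, and $\mathrm{null}(I-W)=\mathrm{span}(\mathbf 1)$. Its *gap* is the smallest nonzero eigenvalue of $I-W$. We consider least squares objectives with a per-node version of the optimality drift of [1].

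**Assumption 1.** We have $f_{i,t}(x)=\frac12x^TA_{i,t}x-b_{i,t}^Tx$, where $0\prec mI\preceq A_{i,t}\preceq MI$.

**Assumption 2.** For all $i$ and $t$,

$$\|\tilde x_t^*-\tilde x_{t-1}^*\|\le\sigma,\qquad\|\nabla f_{i,t}(\tilde x_t^*)-\nabla f_{i,t-1}(\tilde x_{t-1}^*)\|\le m\sigma .$$

Both assumptions hold throughout. Fix $\alpha>0$, $\epsilon\ge0$ and an integer $K\ge0$. Set $c_i:=\alpha(1-w_{ii})$, and let $A_t$ be block diagonal with blocks $A_{i,t}$. Define

$$L:=\alpha(I-W)\otimes I_p,\qquad N:=\mathrm{diag}(2c_i)\otimes I_p,\qquad B:=N-L,$$

$$D_t:=A_t+\epsilon I+N,\qquad H_t:=D_t-B,\qquad S_t:=\sum_{k=0}^K(D_t^{-1}B)^kD_t^{-1}.$$

Dynamic ESOM-$K$ [1] starts from any $x_0,q_0$ with $\sum_iq_{i,0}=0$ and iterates

$$x_t=x_{t-1}-S_t\big[(A_t+L)x_{t-1}-b_t+q_{t-1}\big],\qquad q_t=q_{t-1}+Lx_t.\tag{3}$$

Let $c$ be a fixed upper bound on the $c_i$. The blocks in row $i$ of $B$ are nonnegative multiples of $I_p$ that sum to $2c_iI_p$. Hence

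$$S_tH_t=I-Y_t,\qquad Y_t:=(D_t^{-1}B)^{K+1},\qquad\|Y_t\|_\infty\le y^{K+1},\qquad y:=\frac{2c}{m+\epsilon+2c}.\tag{4}$$

For a given network and Hessian sequence, the *worst-node gain* is

$$\Gamma:=\sup\ \limsup_{t\to\infty}\ e_t/\sigma .$$

The supremum is over all $\sigma>0$ and all sequences $b_t$ that satisfy Assumption 2.

## III. Error dynamics of dynamic ESOM

Let $x_t^*:=\mathbf 1\otimes\tilde x_t^*$ and $q_t^*:=b_t-A_tx_t^*$. This pair is a fixed point of step $t$. At each step, the error $(x-x^*,q-q^*)$ is therefore first shifted by the drift of the pair and then mapped by the unforced recursion

$$\xi_t=\xi_{t-1}-S_t\big[(A_t+L)\xi_{t-1}+\eta_{t-1}\big],\qquad\eta_t=\eta_{t-1}+L\xi_t,\qquad\textstyle\sum_i\eta_{i,t}=0.\tag{5}$$

Let $g(k)$ be the supremum of $\|\xi_{t+k}\|_\infty$ over all $t$ and all solutions of (5) with $\|\xi_t\|_\infty,\|\eta_t\|_\infty\le1$. Our exact results concern the following setting.

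**Assumption 3 (identical nodes).** All self-weights equal $w_0\in(0,1)$, and $c=\alpha(1-w_0)$. Moreover, $A_{i,t}=R^tAR^{-t}$, where $R$ is orthogonal and $A$ has smallest eigenvalue $m$.

The choice $R=I$ gives fixed Hessians. The data $b_{i,t}$ still differ across nodes.

**Lemma 1.** *Suppose that the gap is at least $\gamma$, and that either the Hessians are constant in time or Assumption 3 holds. Then $k$ steps of (5) have Euclidean norm at most $C\rho^k$, where $\rho<1$ does not depend on the network. Consequently,*

$$\limsup_{t\to\infty}\frac{\|x_t-x_t^*\|}{\sqrt n}\le C\sigma,\qquad\Gamma\le C\sqrt n,\qquad\Gamma\le C\Big(1+\sum_{1\le k\le C\log n}g(k)\Big).\tag{6}$$

*Proof.* See Appendix A.

The initialization thus has no effect on $\Gamma$. Any growth of $\Gamma$ with $n$ comes from a bounded average error that is distributed unevenly.

### A. The symbol of the iteration

Under Assumption 3, write $W=w_0I+(1-w_0)\Pi$, where $\Pi$ is symmetric and stochastic with zero diagonal. For $\lambda\in\mathbb C$ put

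$$\ell:=c(1-\lambda),\qquad S_a(\ell):=\sum_{k=0}^K\frac{(2c-\ell)^k}{(a+\epsilon+2c)^{k+1}}.$$

Let $S_A(\ell)$ be the same expression with the matrix $A$ in place of $a$, and define

$$T(\lambda):=\begin{bmatrix}I&0\\ \ell I&I\end{bmatrix}\begin{bmatrix}I-S_A(\ell)(A+\ell I)&-S_A(\ell)\\0&I\end{bmatrix}\begin{bmatrix}R^{-1}&0\\0&R^{-1}\end{bmatrix}.\tag{7}$$

In the coordinates $R^{-t}\xi_{i,t}$ and $R^{-t}\eta_{i,t}$, one step of (5) is this matrix polynomial evaluated at $\Pi$. Let $\varrho(\lambda)$ be the spectral radius of $T(\lambda)$. Appendix A also shows that $\varrho<1$ on $[-1,1)$.

Although $\Pi$ has real eigenvalues, the worst node is governed by complex values of $\lambda$. For $h\ge0$ and $\theta\in(0,1/2]$, define the filled ellipses and their union

$$E_{h,\theta}:=\Big\{\frac{\cosh\zeta}{\cosh h}:|\mathrm{Re}\,\zeta|\le(1-2\theta)h\Big\},\qquad\Omega_\theta:=\bigcup_{h\ge0}E_{h,\theta}.$$

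The sets $\Omega_\theta$ shrink as $\theta$ increases, and $\Omega_{1/2}=[-1,1]$.

**Lemma 2.** *Let $0<\theta<1/2$.*

*(a) The set $\Omega_\theta$ is compact and convex.*

*(b) For $\lambda\notin\Omega_\theta$, the norm of $(\lambda I-\Pi)^{-1}$ on $\ell^{1/\theta}$ is at most $1/\mathrm{dist}(\lambda,\Omega_\theta)$.*

*(c) If $|\lambda|<1$ and $\big|\arg\frac{1-\lambda}{1+\lambda}\big|\le\arcsin(1-2\theta)$, then $\lambda\in E_{h,\theta}$ for some $h$ with $\tanh^2h\ge(1-|\lambda|^2)/2$.*

*Proof.* See Appendix B.

## IV. Worst-node error analysis

The first theorem reduces the worst case over networks to a property of the $2p\times2p$ matrix (7).

**Theorem 1.** *Under Assumption 3, define*

$$\theta^*:=\inf\{\theta\in(0,1/2]:\ \varrho\le1\text{ on }\Omega_\theta\}.$$

*(i) For every $\theta>\theta^*$ and $\gamma>0$, we have $\Gamma\le Cn^\theta$ on all networks with gap at least $\gamma$.*

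*(ii) For every $\theta\in(0,\theta^*)$, there are networks with $n\to\infty$ and gaps bounded away from zero on which $\Gamma/n^\theta\to\infty$.*

*(iii) If $\theta^*>0$, then $\Gamma$ also grows at least as a positive power of $n$ on a family of bounded-degree expanders with equal edge weights.*

*Proof.* See Appendix C.

By Lemma 2(c), a single point with $|\lambda|<1$ and $\varrho(\lambda)>1$ certifies that

$$\theta^*\ge\frac12\Big(1-\sin\Big|\arg\frac{1-\lambda}{1+\lambda}\Big|\Big)>0.\tag{8}$$

For fixed Hessians we can say exactly when such a point exists. Define

$$\tau_a:=aS_a(0)=\frac a{a+\epsilon}\Big[1-\Big(\frac{2c}{a+\epsilon+2c}\Big)^{K+1}\Big],\qquad\nu:=\tau_m\,\frac{m+3c}{2c}.$$

The number $\tau_a\in(0,1)$ is the fraction of an error common to all nodes that one step removes in a direction of curvature $a$. It is strictly increasing in $a$.

**Theorem 2.** *Let Assumption 3 hold with $R=I$.*

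*(i) If $\nu\ge1$, then $\Gamma\le C\log^{5/2}n$ on all networks with gap at least $\gamma$.*

*(ii) If $\nu<1$, then $\theta^*>0$ and $\theta^*\ge\frac12-4\sqrt\nu$.*

*Proof.* See Appendix D.

The condition $\nu\ge1$ is equivalent to

$$\Big(\frac{2c}{m+\epsilon+2c}\Big)^{K+1}\le\frac{m^2+cm-2c\epsilon}{m(m+3c)}.\tag{9}$$

Remark 1 of [1] recommends the largest affordable $K$, and (9) says exactly how large $K$ must be to prevent polynomial growth. For $\epsilon=0$ and $c/m\to\infty$, the critical value is $K+1\sim(2\ln3)\,c/m$. If $2c\epsilon\ge m(m+c)$, no $K$ is sufficient. For $K=\epsilon=0$ and equal edge weights, (3) is the dynamic ADMM of [3], and the threshold is $c/m=(1+\sqrt{17})/8$.

**Remark 1.** Take $p=1$, $A_{i,t}=m$, and any $x$ with zero mean. Then $x_t=x$, $q_t=tLx$ and $b_t=mx+tLx$ solve (3), with $\tilde x_t^*=0$ and $\sigma=\|Lx\|_\infty/m$. A centered distance function gives $\Gamma\ge m\cdot\mathrm{diameter}/(2c)$. On bounded-degree networks, some logarithmic factor is therefore unavoidable.

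An eigenvector gives $\Gamma\ge m/(\alpha\gamma)$ when the gap equals $\gamma$. Improving on order $1/\gamma$ thus requires $\alpha\gg m$. Suppose we choose $\alpha=m/\sqrt\gamma$, with $K$ and $w_0$ fixed and $\gamma$ small. Then $\nu=O(\sqrt\gamma)$, and the gain reaches $n^{1/2-O(\gamma^{1/4})}$. Appendix D shows that this happens on networks whose gap exceeds $\gamma$.

The polylogarithmic regime does not require identical nodes.

**Theorem 3.** *Let the Hessians $A_{i,t}=A_i$ be constant in time but otherwise arbitrary, and let $c_i\le c$ for all $i$. Suppose that one of the following holds:*

*(a) $K=0$ and $\nu>1$;*

*(b) $y^{K+1}(3m+2M)<m-2\epsilon$.*

*Then $\Gamma\le C\log^2n$ on all networks with gap at least $\gamma$.*

*Proof.* See Appendix E.

For $K=0$, heterogeneity does not move the threshold. For $\epsilon=0$ and $c/m\to\infty$, the value of $K$ required by (b) exceeds the necessary value by the factor $\ln(3+2M/m)/\ln3$.

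The least squares model in [1] allows the regressors to vary, although the experiments keep them fixed. This choice affects the worst-node error.

**Theorem 4.** *Let Assumption 3 hold with $p=2$, $A=\mathrm{diag}(m,M)$, $M>m$, and $R$ the rotation by an angle $\omega\in(0,\pi/2)$. Put*

$$\tau_\pm:=\frac{\tau_m\pm\tau_M}2,\qquad S_\pm:=\frac{S_m(0)\pm S_M(0)}2,\qquad\zeta:=\tau_+-1+e^{-2\mathrm i\omega},\qquad\beta:=\frac{S_+\zeta-\tau_-S_-}{\tau_+\zeta-\tau_-^2}.$$

*For every $\alpha$, $\epsilon$, $K$ and $w_0$, the number $\beta$ is not real, and*

$$\theta^*\ge\frac12\Big(1-\frac{\mathrm{Re}\,\beta}{|\beta|}\Big)>0.$$

*Proof.* See Appendix F.

No tuning prevents polynomial growth here, even when $M/m$ is close to one and the rotation is slow. Informally, the primal variable lags behind the Hessian, so its average response to a dual error is turned through the angle $\arg\beta$.

**Remark 2.** The change can be nearly as large as possible. Put $\bar a=(m+M)/2$, $\hat a=\sqrt{mM}$ and $\omega=\hat a/(2\epsilon)$, and let $\epsilon\to\infty$. Uniformly in $K$ and $c\le m$, we have $\epsilon S_a(0)\to1$, and therefore

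$$\beta\to\frac{\bar a-\mathrm i\hat a}{\hat a(\hat a-\mathrm i\bar a)},\qquad\frac{\mathrm{Re}\,\beta}{|\beta|}\to\frac{2\bar a\hat a}{\bar a^2+\hat a^2}<4\sqrt{m/M}.$$

Thus $\theta^*\ge\frac12-2\sqrt{m/M}$ for large $\epsilon$. This includes values of $c$ so small that $\nu>1$, for which fixed Hessians give a polylogarithmic gain.

## V. Conclusions

Almost all of the factor $\sqrt n$ in the Euclidean analysis of dynamic ESOM can appear at a single node. For identical nodes, Theorem 1 gives the exact exponent. With fixed Hessians it vanishes precisely under (9), and with a rotating anisotropic Hessian in the plane it never vanishes.

Our upper bounds concern quadratic objectives, and we have not optimized the powers of $\log n$. For heterogeneous Hessians and $K\ge1$, the exact threshold between the necessary condition (9) and the sufficient condition in Theorem 3(b) remains open.

## VI. Appendix

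### A. Proof of Lemma 1

Since $B\succeq0$ and $H_t\succ0$, we have $D_t^{-1}\preceq S_t\preceq H_t^{-1}$. Thus $P_t:=S_t^{-1}-A_t-L$ satisfies $0\preceq P_t\preceq\epsilon I+B$. With $d_t:=\xi_t-\xi_{t-1}$, the recursion (5) gives

$$A_t\xi_t+\eta_t+P_td_t=0.\tag{10}$$

We claim that there is a fixed matrix $P$, with $\|P\|\le\epsilon+2\alpha$, such that $F_t:=P-P_t$ satisfies $0\preceq F_t\preceq A_t$. For constant Hessians, take $P=P_t$. Under Assumption 3, the matrices $A_t$ and $L$ commute. On a joint eigenvector with eigenvalues $a$ and $\ell\in[0,2c]$, the eigenvalue of $P_t$ is

$$\pi(a,\ell)=\frac1{S_a(\ell)}-a-\ell=\epsilon+\frac{(2c-\ell)^{K+1}}{\sum_{k=0}^K(2c-\ell)^{K-k}(a+\epsilon+2c)^k}.$$

The second expression shows that $\pi$ is nonincreasing in $a\ge0$. The first shows that $a+\pi$ is increasing. Hence $P=\pi(0,L)$ proves the claim. In both cases we also have $F_t\preceq P$.

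Let $V_t:=\|\eta_t\|_{L^\dagger}^2+\|\xi_t\|_P^2$. Multiply (10) by $2\xi_t^T$ and use $\eta_t^T\xi_t=\eta_t^TL^\dagger(\eta_t-\eta_{t-1})$. This gives

$$V_{t-1}-V_t\ge2\|\xi_t\|_{A_t}^2+\|d_t\|_P^2-2\xi_t^TF_td_t\ge\tfrac m2\|\xi_t\|^2+\tfrac13\|d_t\|_P^2,$$

where we used $2\xi^TFd\le\frac32\|\xi\|_F^2+\frac23\|d\|_F^2$.

By (10), $\|\eta_t\|\le M\|\xi_t\|+\|P\|^{1/2}\|d_t\|_P$. Since $\|L^\dagger\|\le1/(\alpha\gamma)$, it follows that $V_t\le C(V_{t-1}-V_t)$. So $V_t$ decays geometrically, and so do $\|\eta_t\|^2\le2\alpha V_t$ and $\|\xi_t\|^2\le2V_{t-1}/m$. The same argument with a scalar $\ell\in(0,2c]$ in place of $L$ gives $\varrho<1$ on $[-1,1)$.

Each drift increment has maximum norm at most $C\sigma$, and its dual part sums to zero. Superposition gives the first two bounds in (6), as well as $\Gamma\le C\sum_{k\ge1}g(k)$. Since $g(k)\le C\sqrt n\rho^k$, the terms with $k>C\log n$ have a bounded sum. ∎

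### B. Proof of Lemma 2

Write $\mu:=1-2\theta$. The semiaxes of $E_{h,\theta}$ are $\cosh(\mu h)/\cosh h$ and $\sinh(\mu h)/\cosh h$.

(a) The semiaxes are continuous in $h$ and tend to zero as $h\to\infty$, so $\Omega_\theta$ is compact. Put $X=\sinh^2h$ and $G(X)=\sinh^2(\mu h)$. The squared support function of $E_{h,\theta}$ in direction $e^{\mathrm i\psi}$ is

$$\frac{\cos^2\psi+G(X)}{1+X}.$$

The derivative $G'(X)=\mu\sinh(2\mu h)/\sinh(2h)$ is strictly decreasing. So $G$ is strictly concave, and the ratio has a unique maximizer in $X\ge0$.

Every supporting line of the convex hull of $\Omega_\theta$ therefore meets $\Omega_\theta$ within one convex set $E_{h,\theta}$. Hence the boundary of the hull lies in $\Omega_\theta$. Since $\Omega_\theta$ is star-shaped about $0$, it equals its hull.

(b) Let $r=1/\theta$, let $\sum_i|x_i|^r=1$, and put $x_i^\#=|x_i|^{r-2}\bar x_i$. By the symmetry of $\Pi$,

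$$\sum_i(\Pi x)_ix_i^\#=\sum_{i,j}\Pi_{ij}\frac{|x_i|^r+|x_j|^r}2\,\lambda_{ij},\qquad\lambda_{ij}:=\frac{x_jx_i^\#+x_ix_j^\#}{|x_i|^r+|x_j|^r},$$

where $\lambda_{ij}=0$ if $x_ix_j=0$. Otherwise, order the pair so that $x_j/x_i=e^{-2\theta h+\mathrm i\psi}$ with $h\ge0$. Then $\lambda_{ij}=\cosh(\mu h+\mathrm i\psi)/\cosh h\in\Omega_\theta$.

The weights sum to one, so the left side lies in $\Omega_\theta$ by (a). Hölder's inequality now gives $\|(\lambda I-\Pi)x\|_r\ge\mathrm{dist}(\lambda,\Omega_\theta)$.

(c) Put $k=(1-|\lambda|^2)/2$. The hypothesis says that $(\mathrm{Im}\,\lambda)^2\le k^2\mu^2/(1-\mu^2)$. Choose $u=\tanh h\in(0,1)$ such that

$$k=\frac{(1-\mu^2)u^2}{1-\mu^2u^2}.$$

Then $u^2\ge k$. Define $h'$ by $\tanh h'=\mu u$. The concavity of $\tanh$ gives $h'\le\mu h$. So $E_{h,\theta}$ contains the ellipse $\{\cosh\zeta/\cosh h:|\mathrm{Re}\,\zeta|\le h'\}$, whose squared semiaxes are $1-k$ and $\mu^2u^2(1-k)$. That ellipse contains $\lambda$, because

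$$(\mathrm{Re}\,\lambda)^2+\frac{(\mathrm{Im}\,\lambda)^2}{\mu^2u^2}=|\lambda|^2+\frac{1-\mu^2}{\mu^2k}(\mathrm{Im}\,\lambda)^2\le1-k.\qquad∎$$

### C. Proof of Theorem 1

*Upper bound.* By (6), we may assume $\theta<1/2$. Choose $\theta'\in(\theta^*,\theta)$ and $\delta>0$. On a small closed convex neighborhood of $\Omega_{\theta'}$ we have $\varrho<e^\delta$. By compactness, $\|T(\lambda)^k\|\le Ce^{\delta k}$ there.

Apply Cauchy's formula on the boundary of this neighborhood to each entry of $T^k$. By Lemma 2(b), each entry evaluated at $\Pi$ has norm at most $Ce^{\delta k}$ on $\ell^{1/\theta'}$. Hence $g(k)\le Cn^{\theta'}e^{\delta k}$. Taking $\delta$ small in (6) proves (i).

*From a pseudo-eigenvector to a tracking problem.* Let $0<\theta<\theta^*$. Then $\varrho>1$ at some point of some $E_{h,\theta}$. Here $h>0$, because $\varrho\le1$ on $[-1,1]$. Since $\varrho(0)<1$, the interior of this ellipse contains a point $\lambda_0$ with $\varrho(\lambda_0)=1$.

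Put $\ell_0=c(1-\lambda_0)\ne0$. Let $(\xi,\eta)$ be an eigenvector of $T(\lambda_0)$ whose eigenvalue $z$ has modulus one. The matrix $S_A(\ell_0)$ is invertible, because its eigenvalues are geometric sums with ratio of modulus less than one. Hence $\xi\ne0$, and we normalize $\|\xi\|=1$.

Suppose that $\phi\in\mathbb C^n$ has an entry equal to $1$ and satisfies $\|(\Pi-\lambda_0I)\phi\|_\infty\le\delta$. Set

$$x_t=z^t\,\phi\otimes R^t\xi,\qquad q_t=z^t\,\frac c{\ell_0}\big((I-\Pi)\phi\big)\otimes R^t\eta .$$

The blocks of $q_t$ sum to zero. The eigenvalue equation gives $z\eta=R^{-1}\eta+\ell_0z\xi$, so the dual update in (3) holds exactly.

Define $b_t$ so that the primal update holds as well. Apart from the factor $z^tR^t$ at each node, $S_tb_t$ is obtained by applying to $\phi$ a fixed $\mathbb C^p$-valued polynomial in $\Pi$. The first row of the eigenvalue equation says that this polynomial vanishes at $\lambda_0$. Factoring out $\Pi-\lambda_0I$ gives $\|S_tb_t\|_\infty\le C\delta$. By (4), $\|S_t^{-1}\|_\infty\le C$, so $\|b_t\|_\infty\le C\delta$.

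The real and imaginary parts of $(x_t,q_t,b_t)$ both solve (3). For one of them, $\limsup\|x_t\|_\infty\ge1/2$. Let $\bar b_t$ be the average of its blocks $b_{i,t}$. Then

$$\tilde x_t^*=R^tA^{-1}R^{-t}\bar b_t,\qquad\nabla f_{i,t}(\tilde x_t^*)=\bar b_t-b_{i,t}.$$

Both are $O(\delta)$, so Assumption 2 holds with $\sigma=C\delta$. By Lemma 1, the trajectory from any other initialization converges to this one. For small $\delta$ we conclude that

$$\Gamma\ge1/(C\delta).\tag{11}$$

*The networks.* Let $u^\pm=e^{\pm h}/(2\cosh h)$, and fix an integer $n_0\ge4/(1-1/\cosh h)$. Take layers $j=0,\dots,J$ of sizes $n_j=\lceil n_0e^{2hj}\rceil$, so that $n\le Ce^{2hJ}$. In $\Pi$, give each pair of nodes in layers $j$ and $j+1$ the weight $u^+n_0e^{2hj}/(n_jn_{j+1})$.

A node in layer $j$ then gives total weight $u_j^\pm\in[u^\pm-1/n_j,\,u^\pm]$ to layer $j\pm1$, except that $u_0^-=u_J^+=0$. Divide its remaining weight equally among the other nodes of its layer. The resulting $\Pi$ is symmetric, stochastic and connected, with zero diagonal.

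On vectors that sum to zero in each layer, the eigenvalues of $\Pi$ are nonpositive. On vectors that are constant in each layer,

$$(\Pi\phi)_j=\phi_j+u_j^+(\phi_{j+1}-\phi_j)-u_j^-(\phi_j-\phi_{j-1}).$$

The differences $\phi_{j+1}-\phi_j$ are mapped by a tridiagonal matrix. Its diagonal entries are $1-u_j^+-u_{j+1}^-\le2/n_0$, and its opposite off-diagonal entries are positive with products at most $u^+u^-$. After symmetrization, its eigenvalues are seen to be at most $2/n_0+1/\cosh h$. Thus the gap of $W$ is at least

$$\tfrac12(1-w_0)(1-1/\cosh h)\ge\tfrac14(1-w_0)\tanh^2h.\tag{12}$$

Set $\phi_0=1$ and solve $(\Pi\phi)_j=\lambda_0\phi_j$ successively for $j<J$. The coefficients do not depend on $J$. As $j\to\infty$, they converge to those of

$$u^+\phi_{j+1}+u^-\phi_{j-1}=\lambda_0\phi_j.\tag{13}$$

Write $\lambda_0=\cosh\zeta/\cosh h$ with $|\mathrm{Re}\,\zeta|<(1-2\theta)h$. The characteristic roots of (13) are $e^{-h\pm\zeta}$, and their moduli are less than $e^{-2\theta h}$. Choose a norm in which the limiting transfer matrix has norm less than $e^{-2\theta h}$. All but finitely many transfer matrices satisfy the same bound with a uniform margin, so $\phi_j=o(e^{-2\theta hj})$.

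The residual $(\Pi-\lambda_0I)\phi$ is supported on layer $J$, and its entries are $o(e^{-2\theta hJ})=o(n^{-\theta})$. Now (11) proves (ii).

*Bounded degree.* For every prime $d-1\equiv1\pmod4$, there are arbitrarily large $d$-regular graphs with second adjacency eigenvalue at most $2\sqrt{d-1}$ and girth at least a constant times $\log n$ [13]. Put $e^{2h}=d-1$, and take $d$ so large that $\tanh h>|\lambda_0|$. Then $\lambda_0$ is interior to $E_{h,\theta'}$ for some $\theta'>0$.

Let $\Pi$ be the adjacency matrix divided by $d$, and take a ball of radius $J=\Theta(\log n)$ that is a tree. Define $\phi$ radially on the ball by $\phi_0=1$, $\phi_1=\lambda_0$ and (13), and set it to zero outside. The residual is $O(|\phi_{J-1}|+|\phi_J|)=o(e^{-2\theta'hJ})$, so (11) proves (iii). ∎

### D. Proof of Theorem 2

The iteration splits along the eigenvectors of $A$, and $\nu$ increases when $m$ is replaced by a larger eigenvalue. It therefore suffices to take $p=1$ and $A=m$. Write $S=S_m(\ell)$. The eigenvalues $z$ of $T(\lambda)$ solve

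$$(z-1)^2+S(m+2\ell)(z-1)+S\ell=0.\tag{14}$$

For $z\ne0$ and $s=1-1/z$, this becomes

$$s^2+(1-s)S\,[ms+(1+s)\ell]=0.\tag{15}$$

Note that $|z|>1$ means $\mathrm{Re}(1/s)>1/2$, while $|\lambda|<1$ means $\mathrm{Re}(1/\ell)>1/(2c)$.

*Part (i).* Suppose that $|\lambda|<1$ and that some eigenvalue has $|z|=1$. Put

$$Y=\Big(\frac{2c-\ell}{m+\epsilon+2c}\Big)^{K+1},\qquad X=1-(1-s)Y.$$

Then $|Y|<y^{K+1}$ and $(m+\epsilon+\ell)S=1-Y$. Since $S\ell\ne0$, we have $s\ne0$. Multiplying (15) by $(m+\epsilon+\ell)/s$ gives

$$U+\ell Q=0,\qquad U:=mX+\epsilon s,\qquad Q:=(1+1/s)X-1.$$

Therefore

$$F:=|U|^2+2c\,\mathrm{Re}(Q\bar U)=|Q|^2\big(|\ell|^2-2c\,\mathrm{Re}\,\ell\big)\le0.$$

On the other hand, $|z|=1$ gives $\mathrm{Re}(1/s)=1/2$, $\mathrm{Re}\,s=|s|^2/2$ and $\bar s/s=\bar s-1$. Expanding with these identities, and writing $\kappa=m(m+3c)$, we get

$$F=\kappa|X|^2-2c(m+\epsilon)\,\mathrm{Re}\,X+2\epsilon(m+2c)\,\mathrm{Re}(\bar sX)+\epsilon(\epsilon-c)|s|^2.$$

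Let $X_0=2c(m+\epsilon)/\kappa$ and $\Delta=X-X_0$. Completing the square yields

$$\kappa F=|\kappa\Delta+\epsilon(m+2c)s|^2+\kappa^2X_0\,\mathrm{Re}\,\Delta+\epsilon mc(m+c+\epsilon)|s|^2.$$

The hypothesis $\nu\ge1$ says that $X_0\le1-y^{K+1}$. Hence $\mathrm{Re}\,\Delta>0$ and $F>0$, a contradiction.

So no eigenvalue crosses the unit circle while $|\lambda|<1$. Since $\varrho(0)<1$, we obtain $\varrho\le1$ on the closed unit disk. The Schur form of a $2\times2$ matrix then gives $\|T(\lambda)^k\|\le Ck$ on the disk for $k\ge1$.

The entries of $T^k$ have degree at most $(K+2)k$. By Parseval's identity and the Cauchy–Schwarz inequality, their coefficients have absolute sum at most $Ck^{3/2}$. Since $\|\Pi\|_\infty=1$, we get $g(k)\le Ck^{3/2}$. Now (6) proves (i).

*Positivity in part (ii).* At $(s,\ell)=(0,0)$, the derivative of the left side of (15) in $\ell$ is $\bar S:=\tau_m/m>0$. So there is an analytic branch of solutions with

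$$\ell=-ms-(1/\bar S-m)s^2+O(s^3),\qquad\frac m\ell=-\frac1s+\frac1{\tau_m}-1+O(s).$$

Let $s\to0$ along $\mathrm{Re}(1/s)=1/2+\delta$. Then $\mathrm{Re}(m/\ell)\to1/\tau_m-3/2-\delta$. If $\nu<1$, this limit exceeds $m/(2c)$ for small $\delta>0$. We obtain a point with $|\lambda|<1$ and $|z|>1$, so (8) applies.

*The quantitative bound.* We may assume $\sqrt\nu<1/8$. Take

$$\psi=4\sqrt\nu,\qquad u=\frac m{m+3c},\qquad\lambda=1-ue^{\mathrm i\psi}.$$

Then $1-|\lambda|^2\ge3u/4$, $|\ell|\le m/3$, and $\big|\arg\frac{1-\lambda}{1+\lambda}\big|\le2\psi$.

Termwise comparison on the disk $|\lambda|\le1$ gives $|S_m(\ell)|\le\bar S$ and $|S_m'(\ell)|\le\bar S^2$. Hence $|S/\bar S-1|\le\tau_m/3\le2\nu/9$, and $|\arg S|\le\nu$. It follows that

$$\sin\arg(S\ell)\ge\sin(4\sqrt\nu-\nu)>3.7\sqrt\nu,\qquad v:=\frac{|S(m+2\ell)|}{|S\ell|^{1/2}}\le\sqrt{50\nu/9}<2.4\sqrt\nu.$$

Let $\zeta_1,\zeta_2$ be the two values of $z-1$ in (14). They satisfy $|\zeta_j|\le(1+v)|S\ell|^{1/2}$. If $\varrho(\lambda)\le1$, both have nonpositive real part, and therefore

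$$|\mathrm{Im}(S\ell)|=|\mathrm{Im}(\zeta_1\zeta_2)|\le|\zeta_1+\zeta_2|\max_j|\zeta_j|\le v(1+v)|S\ell|<3.2\sqrt\nu\,|S\ell|.$$

This contradicts the previous display. Hence $\varrho(\lambda)>1$, and (8) gives $\theta^*\ge(1-\sin2\psi)/2\ge1/2-4\sqrt\nu$.

Finally, Lemma 2(c) and (12) show that the networks built from this $\lambda$ have gap at least $3(1-w_0)u/32$. For the tuning in Remark 1, this is of order $\sqrt\gamma$. ∎

### E. Proof of Theorem 3

Drop the time index on the matrices, so that $A$ is now the block diagonal Hessian. Consider a solution of (5) with $\|\xi_0\|_\infty,\|\eta_0\|_\infty\le1$. For $|1-s|<1$, put $\hat\xi(s)=\sum_{k\ge0}(1-s)^k\xi_k$ and

$$\mathcal C(s):=s^2I+(1-s)S\,[sA+(1+s)L].$$

Eliminating $\eta$ from (5) shows that $\mathcal C(s)\hat\xi(s)$ is affine in $s$, with coefficients bounded in maximum norm. We will prove that

$$\|\mathcal C(s)^{-1}\|_\infty\le C/|s|^2.\tag{16}$$

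Given (16), Cauchy's formula on $|1-s|=1-1/(k+1)$ yields $g(k)\le Ck$, and (6) completes the proof.

On this domain, $\mathrm{Re}(1/s)\ge1/2$, $\mathrm{Re}\,s\ge|s|^2/2$ and $|1+s|\le3$. We also use block diagonal dominance. Suppose that in each block row, the smallest singular value of the diagonal block exceeds the sum of the norms of the other blocks by $\delta>0$. Then the inverse has maximum norm at most $1/\delta$, as one sees by examining a block of largest norm in a vector.

(a) Here $S=D^{-1}$, so

$$D\,\mathcal C(s)=sA+s^2(\epsilon I+N)+(1-s^2)L.$$

Put $\kappa_i=\epsilon+2c_i$. The $i$th diagonal block is normal, with eigenvalues $d=sa+s^2\kappa_i+(1-s^2)c_i$ for some $a\in[m,M]$. The norms of the other blocks in its row sum to $o=c_i|1-s^2|$. We have

$$\begin{aligned}\frac{|d|^2-o^2}{|s|^2}&=|a+\kappa_is|^2+2c_i\,\mathrm{Re}\big[(a+\kappa_i\bar s)(1/s-s)\big]\\&\ge a^2+c_ia-2c_i\kappa_i+2a(\kappa_i-c_i)\,\mathrm{Re}\,s+\kappa_i(\kappa_i-2c_i)|s|^2\\&\ge m^2+c_im-2c_i(\epsilon+2c_i).\end{aligned}$$

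The last expression is concave in $c_i$. It is positive at $c_i=0$, and it is positive at $c_i=c$ because $\nu>1$. Since $|d|+o\le C$, we get $|d|-o\ge|s|^2/C$. This proves (16).

(b) Let $\mathcal M=L+sA+\epsilon s^2I$. Its $i$th diagonal block is normal, with eigenvalues of real part at least $c_i+(m/2-\epsilon)|s|^2$. The norms of the other blocks in its row sum to $c_i$. Hence

$$\|\mathcal M^{-1}\|_\infty\le\frac2{(m-2\epsilon)|s|^2}.$$

Direct expansion gives

$$(1-s)[sA+(1+s)L]=\mathcal M-s^2H,\qquad H=\mathcal M+(1-s)\big(A+(1+s)\epsilon I\big).$$

Together with (4), these identities yield $\mathcal C(s)=(I-YZ)H^{-1}\mathcal M$, where

$$Z:=I-s^2\mathcal M^{-1}H=(1-s)\Big[(1+s)I-s^2\mathcal M^{-1}\big(A+(1+s)\epsilon I\big)\Big].$$

Therefore

$$\|Z\|_\infty\le3+\frac{2(M+3\epsilon)}{m-2\epsilon}=\frac{3m+2M}{m-2\epsilon}.$$

By the hypothesis and (4), $\|YZ\|_\infty$ is bounded by a constant less than one. Since $\|H\|_\infty\le C$, the formula $\mathcal C^{-1}=\mathcal M^{-1}H(I-YZ)^{-1}$ proves (16). ∎

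### F. Proof of Theorem 4

The number $\beta$ is the image of the nonreal number $\zeta$ under a Möbius map with real coefficients. The determinant of this map is

$$\tau_-(S_-\tau_+-S_+\tau_-)=\tfrac12\,\tau_-\,S_m(0)S_M(0)(M-m).$$

It is nonzero because $\tau_m<\tau_M$. Hence $\beta$ is not real.

Use the coordinates $\xi^\pm=\xi_1\pm\mathrm i\xi_2$ on $\mathbb C^2$. In these coordinates,

$$R=\begin{bmatrix}e^{\mathrm i\omega}&0\\0&e^{-\mathrm i\omega}\end{bmatrix},\qquad S_A(0)=\begin{bmatrix}S_+&S_-\\S_-&S_+\end{bmatrix},\qquad S_A(0)A=\begin{bmatrix}\tau_+&\tau_-\\\tau_-&\tau_+\end{bmatrix}.$$

At $\ell=0$, the matrix (7) is block triangular. Its upper diagonal block has norm $1-\tau_m<1$, and its lower diagonal block is $R^{-1}$. So $z_0=e^{-\mathrm i\omega}$ is a simple eigenvalue. Normalize its eigenvector by $(\eta^+,\eta^-)=(1,0)$, and put $v=e^{2\mathrm i\omega}\xi^-$. The primal rows of the eigenvalue equation read

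$$\tau_+\xi^++\tau_-v+S_+=0,\qquad\tau_-\xi^++\zeta v+S_-=0.$$

They give $\xi^+=-\beta$.

The eigenvalue and eigenvector continue analytically to small $\ell$. The dual equation $z\eta=R^{-1}\eta+\ell z\xi$ has first coordinate $(z-z_0)\eta^+=\ell z\xi^+$. Hence

$$|z|=1-\mathrm{Re}(\beta\ell)+O(|\ell|^2).$$

Since $\varrho<1$ for small real $\ell>0$, we have $\mathrm{Re}\,\beta\ge0$. Thus $\varphi:=|\arg\beta|$ lies in $(0,\pi/2]$.

Fix $\psi\in(\pi/2-\varphi,\pi/2)$. Let $\ell\to0$ with $|\arg\ell|=\psi$, where $\arg\ell$ has the same sign as $\arg\beta$. Eventually $|\lambda|<1$ and $|z|>1$, while $\big|\arg\frac{1-\lambda}{1+\lambda}\big|\to\psi$. By (8), $\theta^*\ge(1-\sin\psi)/2$. Letting $\psi$ decrease to $\pi/2-\varphi$ gives $\theta^*\ge(1-\cos\varphi)/2$. ∎
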